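\documentclass[11pt,reqno,oneside,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,geometry,hyperref}
\setenumerate[0]{label=\textnormal{(\roman*)}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\LT}{\mathcal L}
\newcommand{\HS}{\mathrm{HS}}
\allowdisplaybreaks

\begin{document}

\title[Optimal rates in fractional neuronal models]{Optimal rates of parameter estimation in generalized fractional neuronal models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the fractional neuronal model $D^\alpha V_t=AV_t+\eta(t)$ with a latent mean-reverting input $\eta$. Ilmonen, Laurikkala, Pirozzi, Caputo and Viitasaari estimated $\alpha$ and $A$ from $V_t$ and $V_{2t}$ with errors $t^\alpha$ and $t^\alpha|\log t|$, assuming that $\eta$ is H\"older continuous of order $H>\alpha$. We remove the restriction $H>\alpha$, obtain the errors $t^H$ and $t^H|\log t|$, and show that these are optimal over H\"older balls. When the input is driven by a fractional Brownian motion and $V$ is observed at $n$ equidistant points of $[0,1]$, we determine the minimax rates for all $\alpha,H\in(0,1)$. For unknown $H$ the rate for $\alpha$ is $n^{-\max(H,1/2-\alpha)}$, and the rate for $A$ is larger by exactly a factor $\log n$. In particular, there is a transition at $\alpha+H=1/2$. The rates for known $H$ are determined as well. Finally, we reconstruct the input from discrete observations, with no relation between $\alpha$ and $H$.
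\end{abstract}

\maketitle
{\footnotesize\tableofcontents}

\section{Introduction}

Stochastic descriptions of the membrane potential grew out of Markovian leaky integrate-and-fire equations \cite{Burk,Tuckwell}. To account for adaptation and for correlated synaptic input, later models replaced the time derivative by a Caputo derivative \cite{Teka} and the white noise by a colored one \cite{Pirozzi}. Ilmonen, Laurikkala, Pirozzi, Caputo and Viitasaari \cite{ILPCV} recently studied inference in the general model
\begin{equation}\label{eq:model}
\begin{aligned}
D^\alpha V_t&=AV_t+\eta(t), & V_0&=1,\\
d\eta(t)&=\Theta(b-\eta(t))\,dt+\sigma\,dG_t,\qquad & \eta(0)&=0,
\end{aligned}
\end{equation}
where $\alpha\in(0,1)$, $A<0$, the process $G$ has stationary increments, and only $V$ is observed. Their first main result \cite[Theorem 2.3]{ILPCV} assumes that $\eta$ is H\"older continuous of order $H>\alpha$. It recovers $\alpha$ and $A$ from $V_t$ and $V_{2t}$ with errors $O(t^\alpha)$ and $O(t^\alpha|\log t|)$. These estimates are then used to reconstruct $\eta$, to which the methods of \cite{Vasicek} are applied. The regime $H\le\alpha$ and the exact asymptotics of the estimators are left open in \cite{ILPCV}, and no lower bounds are given there.

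Two other lines of work are related. In deterministic inverse problems, the order of a fractional equation has been recovered from small-time asymptotics in \cite{Hatano,Krasnoschok}. Ashurov and Yamamoto \cite{AY} prove stability of the order when the source is an unknown $C^1$ function with a prescribed nonzero initial value. In statistics, quadratic variations of higher order differences estimate the local regularity of a Gaussian process \cite{IL}, and their lower order terms identify further parameters of mixed processes \cite{DMS}. The closest result of this kind is due to Chong, Delerue and Mies \cite{CDM}, who find minimax rates for the sum of a Brownian motion and a correlated fractional Brownian motion (fBm). These results do not cover \eqref{eq:model}, where the same parameters enter both a singular mean and the covariance.

The aim of this article is to determine how accurately $(\alpha,A)$ can be estimated. We first show that the two observations used in \cite{ILPCV} give errors $O(t^H)$ and $O(t^H|\log t|)$ for all $\alpha$ and $H$, and we find the limit law for self-similar $G$. If only a H\"older bound on $\eta$ is available, these rates cannot be improved, even by observing the whole path on $[t,1]$.

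Our main result concerns the case where $G$ is an fBm with Hurst index $H$ and the data are $V_{k/n}$, $1\le k\le n$. Put
\[
\rho_n=n^{-\max(H,\,1/2-\alpha)}.
\]
With $b$, $\Theta>0$ and $\sigma>0$ unknown, we prove that the minimax rates for $\alpha$ and $A$ are
\begin{equation}\label{eq:rates}
(v_n,v_n')=
\begin{cases}
(\rho_n,\ \rho_n\log n)&\text{if $H$ is unknown, or if $H\ge\frac12$ is known},\\
(n^{-1/2},\ \rho_n)&\text{if $H<\frac12$ is known}.
\end{cases}
\end{equation}
Thus, for unknown $H$, the first two observations attain the optimal rate when $\alpha+H\ge1/2$. Below this threshold the fluctuations away from the origin give a faster rate. One estimator, which requires no knowledge of the parameters, is rate optimal in both regimes. We also correct the reconstruction formula for $\eta$ in \cite{ILPCV} and bound its error for discrete data and all $\alpha$ and $H$.

Section \ref{sec:theory} contains the estimators, the theorems and their proofs. Section \ref{sec:num} evaluates the results for concrete parameter values, and Section \ref{sec:concl} lists some remaining questions.

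\section{Theoretical approach}\label{sec:theory}

Throughout, $\alpha\in(0,1)$, $A<0$, and $\eta$ is continuous with $\eta(0)=0$. Let $I^\alpha$ be the Riemann--Liouville integral, so that $D^\alpha f=I^{1-\alpha}f'$ for absolutely continuous $f$. The first equation in \eqref{eq:model} is understood as $V=1+I^\alpha(AV+\eta)$. Its solution is
\[
V=m+U,\qquad m(t)=E_\alpha(At^\alpha),\qquad U=r*\eta,\qquad r(t)=t^{\alpha-1}E_{\alpha,\alpha}(At^\alpha).
\]
Here $*$ is convolution on the half-line, $E_{a,c}(z)=\sum_{k\ge0}z^k/\Gamma(ak+c)$, and $E_a=E_{a,1}$. We have $m'=Ar$, and the Laplace transforms are $\LT r(z)=(z^\alpha-A)^{-1}$ and $\LT m(z)=z^{\alpha-1}\LT r(z)$. The symbol $\lesssim$ denotes an inequality up to a constant, and $\|\cdot\|_2$ is the norm of $L^2(\Omega)$.

On the sector $\mathbb S=\{z\ne0:|\arg z|\le3\pi/4\}$ we have
\begin{equation}\label{eq:sector}
|z+y|\ge(|z|+y)/3,\qquad y\ge0.
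\end{equation}
Let $\mathcal C$ be the boundary of $\{z\in\mathbb S:|z|\ge4\}$, oriented upwards. Suppose that $f$ is continuous on $(0,\infty)$ and that $\LT f$ extends analytically to $\mathbb C\setminus(-\infty,0]$, with polynomial decay at infinity in $\mathbb S$. Then the sectorial inversion formula (see, e.g., \cite{Lubich}) reads
\begin{equation}\label{eq:contour}
f^{(j)}(t)=\frac{t^{-1-j}}{2\pi i}\int_{\mathcal C}e^ww^j\,\LT f(w/t)\,dw,\qquad t>0,\ j\ge0.
\end{equation}
It also holds for $L^2(\Omega)$-valued $f$. Adding a constant to $\LT f$ does not change the integral. By \eqref{eq:sector}, $|\LT r|\lesssim|z|^{-\alpha}$ and $|\LT r+1/A|\lesssim|z|^\alpha$ on $\mathbb S$. Hence, locally uniformly in $(\alpha,A)$,
\begin{equation}\label{eq:r}
|r^{(j)}(t)|\lesssim t^{-1-j}\min(t^\alpha,t^{-\alpha}),\qquad t>0.
\end{equation}

The estimators in \cite{ILPCV} replace $m(t)-1$ by the first term of its series. We keep the whole series and solve the resulting equations with the following lemma. Its first assertion is a standard form of the inverse function theorem.

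\begin{lemma}\label{lem:inv}
Let $P\subset\R^d$ be open and $\Psi(p,x)=(\Phi(p,x),x\psi(p,x))\in\R^d\times\R$. Suppose that $\Phi$ and $\psi$ are $C^1$ near $P\times\{0\}$, with $\Phi(p,0)=p$ and $\psi(p,0)\neq0$. Then $\Psi$ restricts to a diffeomorphism between two open neighborhoods of $P\times\{0\}$.

Moreover, for each compact $\mathcal K\subset P$ there are $\delta_0,C>0$ with the following property. If $p\in\mathcal K$, $0<|x|\le\delta_0$, $\delta\le\delta_0$ and
\[
|s'-\Phi(p,x)|\le\delta,\qquad|s''-x\psi(p,x)|\le\delta|x|,
\]
then $(\hat p,\hat x)=\Psi^{-1}(s',s'')$ is defined and $|\hat p-p|+|\hat x/x-1|\le C\delta$.
\end{lemma}

\begin{proof}
The Jacobian at $(p,0)$ is block upper triangular with diagonal blocks $I$ and $\psi(p,0)$. So there is an open ball $B_p$ centered at $(p,0)$ such that $\Psi$ is a diffeomorphism on the concentric ball $3B_p$. Put $O_p=\{u\in B_p:\Psi(u)\in B_p\}$. If $u\in O_p$, $u'\in O_{p'}$ and $\Psi(u)=\Psi(u')$, then $B_p$ and $B_{p'}$ meet. Both are then contained in the triple of the larger one, so $u=u'$. Thus $\Psi$ is a diffeomorphism on $\bigcup_pO_p$.

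For small $\delta_0$, the points $(s',s'')$ and $\Psi(p,x)$ lie in a ball around $(p,0)$ on which $\Psi^{-1}$ is Lipschitz, uniformly in $p\in\mathcal K$. Therefore $|\hat p-p|+|\hat x-x|\lesssim\delta$, and
\[
\frac{\hat x}{x}=\frac{s''/x}{\psi(\hat p,\hat x)}=\frac{\psi(p,x)+O(\delta)}{\psi(p,x)+O(\delta)}=1+O(\delta).\qedhere
\]
\end{proof}

Since $E_a(x)-1=xE_{a,1+a}(x)$, the lemma applies with $P=(0,1)$ to the smooth map
\[
\Psi_1(a,x)=\Big(\log_2\frac{E_a(2^ax)-1}{E_a(x)-1},\ E_a(x)-1\Big).
\]
The inverses given by Lemma \ref{lem:inv} are fixed once and for all and do not depend on the true parameters. Every estimator below is set to zero when its formula is undefined.

\begin{definition}\label{def:two}
Let $S_t=\big(\log_2\frac{V_{2t}-1}{V_t-1},\,V_t-1\big)$. The two-point estimators are
\[
(\hat\alpha_t,\hat x_t)=\Psi_1^{-1}(S_t),\qquad\hat A_t=\hat x_t\,t^{-\hat\alpha_t}.
\]
\end{definition}

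In other words, the curve $s\mapsto E_{\hat\alpha_t}(\hat A_ts^{\hat\alpha_t})$ passes through both observations.

\begin{thm}\label{thm:two}
Let $\mu_t=\sup_{s\le2t}|\eta(s)|$.
\begin{enumerate}
\item There are deterministic $\delta_0,C>0$, locally uniform in $(\alpha,A)$, such that $t\le\delta_0$ and $\mu_t\le\delta_0$ imply
\[
|\hat\alpha_t-\alpha|+\Big|\frac{\hat x_t}{At^\alpha}-1\Big|\le C\mu_t.
\]
If also $\mu_t|\log t|\le1$, then $|\hat A_t-A|\le C\mu_t|\log t|$. In particular, if $\eta$ is almost surely H\"older continuous of any order $H\in(0,1)$, then almost surely, as $t\to0$,
\[
\hat\alpha_t-\alpha=O(t^H),\qquad\hat A_t-A=O(t^H|\log t|).
\]
\item If $G$ is continuous and self-similar with index $H\in(0,1)$, then, as $t\to0$,
\[
\Big(\frac{\hat\alpha_t-\alpha}{t^H},\frac{\hat A_t-A}{t^H|\log t|}\Big)\xrightarrow{d}(Z,AZ),\qquad
Z=\frac{\alpha\sigma}{A\log2}\int_0^1\frac{G_{2u}-G_u}{(1-u)^{1-\alpha}}\,du.
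\]
\end{enumerate}
\end{thm}

\begin{proof}
Put $x=At^\alpha$ and $\Delta_s=U_s/(m(s)-1)$. The series for $r$ and $m$ give, for $s\in\{t,2t\}$,
\begin{equation}\label{eq:Delta}
\Delta_s=\frac\alpha A\int_0^1(1-u)^{\alpha-1}\eta(su)\,du+O(t^\alpha\mu_t)=O(\mu_t).
\end{equation}
Since $V_s-1=(m(s)-1)(1+\Delta_s)$, we have
\begin{equation}\label{eq:S}
S_t-\Psi_1(\alpha,x)=\Big(\log_2\frac{1+\Delta_{2t}}{1+\Delta_t},\ U_t\Big)=\big(O(\mu_t),O(\mu_t|x|)\big).
\end{equation}
Lemma \ref{lem:inv} gives the first bound in (i). The second follows from
\begin{equation}\label{eq:Aratio}
\hat A_t/A=(\hat x_t/x)\exp\big((\hat\alpha_t-\alpha)|\log t|\big).
\end{equation}

On the segment from $\Psi_1(\alpha,x)$ to $S_t$, the first row of the Jacobian of $\Psi_1^{-1}$ is $(1+O(t^\alpha+\mu_t),O(1))$. Hence
\[
\hat\alpha_t-\alpha=\frac{\Delta_{2t}-\Delta_t}{\log2}+O\big(\mu_t(t^\alpha+\mu_t)\big).
\]
Under the assumptions of (ii), $\eta(s)-\sigma G_s=O(s)$ almost surely. So $t^{-H}\eta(t\,\cdot)$ converges in law to $\sigma G$ in $C[0,2]$, and (ii) follows from \eqref{eq:Delta} and \eqref{eq:Aratio}.
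\end{proof}

\begin{remark}\label{rem:bias}
For small $t$, the estimator of $\alpha$ in \cite{ILPCV} is the first coordinate of $S_t$. By \eqref{eq:S}, its error is
\[
\frac{(2^\alpha-1)\Gamma(1+\alpha)}{\Gamma(1+2\alpha)\log2}\,At^\alpha+O(t^{2\alpha}+\mu_t).
\]
For $H>\alpha$ this has exact order $t^\alpha$. A different estimator is therefore needed to reach $t^H$.
\end{remark}

For the next two theorems, $G=B^H$ is a standard fBm and the data are $V_{k/n}$, $1\le k\le n$. Their law is denoted by $\PP_\theta$, where
\[
\theta=(\alpha,A,H,\sigma,\Theta,b)\in\Xi=(0,1)\times(-\infty,0)\times(0,1)\times(0,\infty)^2\times\R.
\]
We write $\beta=\alpha+H$ and $\tau=\sigma\sqrt{\Gamma(2H+1)\sin\pi H}$.

To first order, the fluctuations of $V$ depend only on $\beta$ and $\tau$. The parameters $\alpha$ and $A$ appear in a relative correction of size $n^{-\alpha}$, which we now isolate. Let $\nabla_hf(s)=f(s)-f(s-h)$. For $n\ge96$ and $0\le j\le3$, let $Q_j$ be the average of $(\nabla_{2^j/n}^3V(k/n))^2$ over $n/2\le k\le n$. Put
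\[
y_j=\tfrac12\log_2(Q_{j+1}/Q_j),\qquad j=0,1,2.
\]
The means of the $Q_j$ will be expressed through
\[
F(a,\beta,x)=\int_0^\infty\frac{|1-e^{i\lambda}|^6}{\lambda^{1+2\beta}\,|1-x(i\lambda)^{-a}|^2}\,d\lambda,\qquad(a,\beta,x)\in(0,1)\times(0,2)\times\R.
\]
Note that $|1-x(i\lambda)^{-a}|^2=(x\lambda^{-a}-\cos\frac{\pi a}2)^2+\sin^2\frac{\pi a}2$. The integrand and its parameter derivatives up to order two are therefore bounded by a locally uniform constant times
\[
\min(1,\lambda^6)\,\lambda^{-1-2\beta}(1+\lambda^{-2a})(1+\log^2\lambda).
\]
This is integrable because $\beta>0$ and $a+\beta<3$. Thus $F$ is positive and $C^2$, and
\[
\partial_xF(a,\beta,0)=2\cos\frac{\pi a}2\int_0^\infty|1-e^{i\lambda}|^6\lambda^{-1-2\beta-a}\,d\lambda>0.
\]
Define
\[
\phi_1(a,\beta,x)=\frac12\log_2\frac{F(a,\beta,2^ax)}{F(a,\beta,x)},\qquad
\phi_2(a,\beta,x)=\phi_1(a,\beta,2^ax)-\phi_1(a,\beta,x).
\]
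Both functions are $C^2$ and vanish at $x=0$, so $\phi_i=x\psi_i$ with $\psi_i\in C^1$. At $x=0$ we have $\psi_2=(2^a-1)^2\partial_xF/(2F\log2)>0$. Hence Lemma \ref{lem:inv} applies, with $P=(0,1)\times(0,2)$, to
\[
\Psi_2(a,\beta,x)=\Big(\log_2\frac{\phi_2(a,\beta,2^ax)}{\phi_2(a,\beta,x)},\ \beta+\phi_1(a,\beta,x),\ \phi_2(a,\beta,x)\Big).
\]

\begin{definition}
If $y_0\ge1/2$, let $(\tilde\alpha_n,\tilde x_n)=(\hat\alpha_{1/n},\hat x_{1/n})$. If $y_0<1/2$, let $\tilde\alpha_n$ and $\tilde x_n$ be the first and last coordinates of
\[
\Psi_2^{-1}\Big(\log_2\frac{y_2-y_1}{y_1-y_0},\ y_0,\ y_1-y_0\Big).
\]
In both cases let $\tilde A_n=\tilde x_nn^{\tilde\alpha_n}$. When $H<1/2$ is known, let also
\[
\alpha_n^*=y_0-H-\phi_1(\tilde\alpha_n,\tilde\alpha_n+H,\tilde x_n),\qquad A_n^*=\tilde x_nn^{\alpha_n^*}.
\]
\end{definition}

We say that $X_n=O_P(a_n)$ uniformly on $\mathcal K$ if $\limsup_n\sup_{\theta\in\mathcal K}\PP_\theta(|X_n|>La_n(\theta))$ tends to zero as $L\to\infty$.

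\begin{thm}\label{thm:upper}
Uniformly on every compact $\mathcal K\subset\Xi$,
\[
\tilde\alpha_n-\alpha=O_P(\rho_n),\qquad\tilde A_n-A=O_P(\rho_n\log n).
\]
If $H<1/2$ on $\mathcal K$, then also $\alpha_n^*-\alpha=O_P(n^{-1/2})$ and $A_n^*-A=O_P(\rho_n)$ uniformly on $\mathcal K$.
\end{thm}

\begin{proof}
All bounds below are uniform on $\mathcal K$. Put $x=An^{-\alpha}$. We first show that
\begin{equation}\label{eq:y}
y_j=\beta+\phi_1(\alpha,\beta,2^{j\alpha}x)+O_P(n^{-1/2}),\qquad j=0,1,2.
\end{equation}
Extend $B^H$ to a two-sided fBm. The stationary process $\eta^\circ(t)=\sigma\int_{-\infty}^te^{-\Theta(t-s)}dB^H_s$ is centered Gaussian with spectral density $\frac{\tau^2}{2\pi}|\lambda|^{1-2H}/(\lambda^2+\Theta^2)$, see \cite{CKM}. Moreover, $\eta(t)=\eta^\circ(t)+b-(b+\eta^\circ(0))e^{-\Theta t}$. Let $V^\circ_t=\int_0^\infty r(s)\eta^\circ(t-s)\,ds$. Then
\[
V_t-V_t^\circ=m(t)+\int_0^tr(s)\big[b-(b+\eta^\circ(0))e^{-\Theta(t-s)}\big]ds-\int_0^\infty r(t+s)\eta^\circ(-s)\,ds.
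\]
By \eqref{eq:r}, this difference has a bounded third mean square derivative on $[1/4,1]$. By Minkowski's inequality, replacing $V$ by $V^\circ$ changes $n^\beta\sqrt{Q_j}$ by $O_P(n^{\beta-3})=O_P(n^{-1})$.

Fix $j$. The stationary Gaussian sequence $X_k=n^\beta\nabla^3_{2^j/n}V^\circ(k/n)$ has covariances $\E X_0X_k=\int_\R e^{ik\lambda}f(\lambda)\,d\lambda$, where
\[
f(\lambda)=\frac{\tau^2}{2\pi}\,\frac{|1-e^{i2^j\lambda}|^6}{|\lambda|^{1+2\beta}|1-x(i\lambda)^{-\alpha}|^2}\cdot\frac{\lambda^2}{\lambda^2+(\Theta/n)^2}.
\]
The last factor differs from $1$ by at most $\Theta/(n|\lambda|)$. As $\beta<2$, it follows that
\[
\E X_0^2=\frac{\tau^2}\pi\,2^{2j\beta}F(\alpha,\beta,2^{j\alpha}x)+O(n^{-1}).
\]
Also $f(\lambda)\lesssim\min(1,|\lambda|^{-1-2\beta})$, so the $2\pi$-periodization of $f$ is bounded. Parseval's identity gives $\sum_k\operatorname{Cov}(X_0^2,X_k^2)=2\sum_k(\E X_0X_k)^2\lesssim1$. Hence $n^{2\beta}Q_j=\E X_0^2+O_P(n^{-1/2})$, and taking logarithms proves \eqref{eq:y}.

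Since $\phi_1(\alpha,\beta,x)=O(n^{-\alpha})$, the event $|y_0-\beta|\le1/\log n$ has probability tending to one. On this event there are two cases.

If $y_0\ge1/2$, then $H\ge1/2-\alpha-1/\log n$, so $n^{-H}\le e\rho_n$. Solving the equation for $\eta$ and integrating by parts gives $\mu_t\le2|b|\Theta t+2\sigma\sup_{s\le2t}|B_s^H|$. By Dudley's bound, $\E\sup_{s\le2}|B^H_s|$ is bounded on $\mathcal K$. Self-similarity then gives $\mu_{1/n}=O_P(n^{-H})$, and Theorem \ref{thm:two}(i) applies.

If $y_0<1/2$, then $1/2-\alpha\ge H-1/\log n$, so $n^{\alpha-1/2}\le e\rho_n\to0$. The numbers $\phi_2(\alpha,\beta,x)$ and $\phi_2(\alpha,\beta,2^\alpha x)$ have exact order $n^{-\alpha}$. By \eqref{eq:y}, the differences $y_1-y_0$ and $y_2-y_1$ approximate them with relative error $O_P(n^{\alpha-1/2})$. Thus Lemma \ref{lem:inv} applies to $\Psi_2$ with $\delta=O_P(n^{\alpha-1/2})$.

Together, the two cases give
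\begin{equation}\label{eq:both}
|\tilde\alpha_n-\alpha|+|\tilde x_n/x-1|=O_P(\rho_n),
\end{equation}
and the bound for $\tilde A_n$ follows as in \eqref{eq:Aratio}. Next, \eqref{eq:both} and $\phi_1=x\psi_1$ yield
\[
\phi_1(\tilde\alpha_n,\tilde\alpha_n+H,\tilde x_n)-\phi_1(\alpha,\beta,x)=O_P(n^{-\alpha}\rho_n)=O_P(n^{-1/2}).
\]
So $\alpha_n^*-\alpha=O_P(n^{-1/2})$ by \eqref{eq:y}. Finally, $A_n^*-A=O_P(\rho_n+n^{-1/2}\log n)$, which is $O_P(\rho_n)$ when $H<1/2$.
\end{proof}

The next theorem shows that the rates in Theorems \ref{thm:two} and \ref{thm:upper} are optimal, including the logarithms. We use Le Cam's two-point method \cite[Chapter 2]{Tsybakov} with a Kullback--Leibler bound, a strategy also followed in \cite{CDM}. The device of offsetting a change $\varepsilon$ in an exponent by a factor $n^\varepsilon$ in a coefficient goes back at least to \cite{BF}.

\begin{thm}\label{thm:lower}
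\leavevmode
\begin{enumerate}
\item Fix $\theta_0\in\Xi$, and let $(v_n,v_n')$ be given by \eqref{eq:rates}. Let $\mathcal N$ be a neighborhood of $\theta_0$ in $\Xi$; if $H$ is known, keep only the points of $\mathcal N$ with that value of $H$. There is $c>0$, depending only on $\theta_0$, such that for all large $n$ and all estimators $\bar\alpha,\bar A$ based on $(V_{k/n})_{k\le n}$,
\[
\sup_{\theta\in\mathcal N}\PP_\theta\big(|\bar\alpha-\alpha|\ge cv_n(\theta)\big)\ge\frac13,\qquad
\sup_{\theta\in\mathcal N}\PP_\theta\big(|\bar A-A|\ge cv_n'(\theta)\big)\ge\frac13.
\]
\item Fix $\alpha,H\in(0,1)$, $A<0$ and $L>0$. There is $c>0$ such that the following holds for all large $n$, with $\varepsilon=cn^{-H}$. For some function $\eta$ with $\eta(0)=0$ and $H$-H\"older constant at most $L$, the triples $(\alpha,A,\eta)$ and $(\alpha+\varepsilon,An^\varepsilon,0)$ produce the same path $V$ on $[1/n,1]$.
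\end{enumerate}
\end{thm}

\begin{proof}
Constants in this proof depend only on the fixed parameters, and $n$ is large. We write $\alpha,A,H,\tau,\beta$ for the values at $\theta_0$ and keep $\Theta$ and $b$ fixed. For $0\le\varepsilon\le1/\log n$, define $\theta_\varepsilon$ and an exponent $\nu$ by one of the following rows:
\[
\begin{array}{c|cccc|c}
&\alpha_\varepsilon&A_\varepsilon&H_\varepsilon&\tau_\varepsilon&\nu\\\hline
\text{(a)}&\alpha+\varepsilon&An^\varepsilon&H-\varepsilon&\tau&\alpha\\
\text{(b)}&\alpha+\varepsilon&An^\varepsilon&H&\tau n^\varepsilon&0\\
\text{(c)}&\alpha&Ae^\varepsilon&H&\tau&\alpha
\end{array}
\]
A subscript $\varepsilon$ always refers to $\theta_\varepsilon$. We claim that
\begin{equation}\label{eq:KL}
\mathrm{KL}(\PP_{\theta_\varepsilon},\PP_{\theta_0})\lesssim\varepsilon^2(n^{2H}+n^{1-2\nu})
\end{equation}
whenever the right-hand side is sufficiently small.

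\smallskip
\emph{Step 1: a conditional representation.} Let $W,W'$ be independent Brownian motions. By the Mandelbrot--Van Ness representation \cite{MVN}, we may take
\begin{gather*}
\sigma B_t^H=\frac\tau{\Gamma(H+\frac12)}\int_0^t(t-s)^{H-\frac12}dW_s+\tau N_t,\\
N_t=\int_0^\infty\frac{(t+u)^{H-\frac12}-u^{H-\frac12}}{\Gamma(H+\frac12)}\,dW'_u.
\end{gather*}
The kernel of $N_t$ equals $-\frac{\cos\pi H}\pi\int_0^\infty(1-e^{-ty})e^{-uy}y^{-H-1/2}dy$. To see this, differentiate in $t$ and use the reflection formula for $\Gamma$. Hence, with $Y_y=\int_0^\infty e^{-uy}dW'_u$,
\[
\xi(z):=z\LT N(z)=-\frac{\cos\pi H}\pi\int_0^\infty\frac{y^{1/2-H}}{z+y}\,Y_y\,dy.
\]
This $L^2(\Omega)$-valued function is analytic off $(-\infty,0]$. For the rest of this step, let $z\in\mathbb S$ and $|z|\ge1$. From $\|Y_y\|_2=(2y)^{-1/2}$ and \eqref{eq:sector} we get, locally uniformly in $H$,
\begin{equation}\label{eq:xi}
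\|\xi(z)\|_2+\|\partial_H\xi(z)\|_2\lesssim|z|^{-H}(1+\log|z|).
\end{equation}

The model gives $\LT\eta=(\Theta b/z+\sigma z\LT B^H)/(z+\Theta)$. By linearity and the stochastic Fubini theorem,
\[
V_t=M(t)+\int_0^tK(t-s)\,dW_s,
\]
where $M$ depends only on $W'$, $K$ is deterministic, and, with $q(z)=(1-Az^{-\alpha})^{-1}$,
\[
\LT K=\frac{\tau z^{1/2-\beta}q}{z+\Theta},\qquad
\LT M=\frac qz+\frac{z^{-\alpha}q}{z+\Theta}\Big(\frac{\Theta b}z+\tau\xi\Big).
\]
We use this representation, with the same $W$ and $W'$, for every $\theta_\varepsilon$.

Put $\ell(z)=1+|\log(|z|/n)|$. The quantity $A_\varepsilon z^{-\alpha_\varepsilon}$ equals $Az^{-\alpha}(n/z)^\varepsilon$ or $Az^{-\alpha}e^\varepsilon$, and $|(n/z)^\varepsilon|\le e$. By \eqref{eq:sector},
\begin{equation}\label{eq:q}
1\lesssim|q_\varepsilon(z)|\le3,\qquad|\partial_\varepsilon q_\varepsilon(z)|\lesssim|z|^{-\alpha}\ell(z).
\end{equation}
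In the second term of $\LT M_\varepsilon$, differentiating $z^{-\alpha_\varepsilon}$ or $\tau_\varepsilon$ in $\varepsilon$ produces at most a factor $|\log z|$ or $\log n\le\ell(z)+\log|z|$. The factors $\log|z|$ are absorbed by the polynomial decay of $\Theta b/z$ and of \eqref{eq:xi}. Integrating in $\varepsilon$, we obtain
\begin{equation}\label{eq:LM}
\|\LT M_\varepsilon(z)-\LT M_0(z)\|_2\lesssim\varepsilon|z|^{-1-\alpha}\ell(z).
\end{equation}
The ratio $\LT K_\varepsilon/\LT K_0$ equals $q_\varepsilon/q_0$ in (a) and (c), and $(n/z)^\varepsilon q_\varepsilon/q_0$ in (b). Hence $J=\LT K_\varepsilon/\LT K_0-1$ is bounded and satisfies
\begin{equation}\label{eq:J}
|J(z)|\lesssim\varepsilon|z|^{-\nu}\ell(z).
\end{equation}

\smallskip
\emph{Step 2: the inverse covariance matrix.} Write $[f]=(f(k/n))_{k=1}^n$, and define $\mathsf K_\varepsilon:L^2(0,1)\to\R^n$ by $\mathsf K_\varepsilon\zeta=[K_\varepsilon*\zeta]$. Given $W'$, the data are Gaussian with mean $[M_\varepsilon]$ and covariance $\Sigma_\varepsilon=\mathsf K_\varepsilon\mathsf K_\varepsilon^*$.

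Since $\beta+1/2<3$, for $\Re z\ge1$ and every $d>0$ we have
\[
|\LT K_0(z)|^{-1}\lesssim|z|^{\beta+1/2}\le d^{-\beta-1/2}(1+d^3|z|^3).
\]
Let $f\in C_c^3(0,\infty)$. By the Paley--Wiener and Plancherel theorems, $\LT f/\LT K_0$ is the Laplace transform of a function $\zeta$ with $K_0*\zeta=f$ and
\[
\|\zeta\|_{L^2(0,1)}\lesssim d^{-\beta-1/2}\big(\|f\|_{L^2}+d^3\|f'''\|_{L^2}\big).
\]
Every vector in $\R^n$ is of the form $[f]$, so $\mathsf K_0$ is onto and $\Sigma_0$ is invertible. The operator $\mathsf T=\Sigma_0^{-1/2}\mathsf K_0$ satisfies $\mathsf T\mathsf T^*=I$, and so has norm one. As $\Sigma_0^{-1/2}[f]=\mathsf T\zeta$,
\begin{equation}\label{eq:interp}
|\Sigma_0^{-1/2}[f]|\lesssim d^{-\beta-1/2}\big(\|f\|_{L^2}+d^3\|f'''\|_{L^2}\big).
\end{equation}
For $u\in\R^n$, apply this with $d=1/n$ and $f(t)=\sum_ku_k\chi(nt-k)$, where $\chi\in C_c^\infty(-\frac12,\frac12)$ and $\chi(0)=1$. The result is the operator norm bound
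\begin{equation}\label{eq:Sigma}
\|\Sigma_0^{-1/2}\|\lesssim n^\beta.
\end{equation}

\smallskip
\emph{Step 3: the means.} Let $g=M_\varepsilon-M_0$. By \eqref{eq:contour}, $g$ is smooth in mean square on $(0,\infty)$, so it has a version with smooth paths there. By \eqref{eq:contour} and \eqref{eq:LM},
\[
\|g^{(j)}(t)\|_2\lesssim\varepsilon t^{\alpha-j}(1+|\log(nt)|),\qquad0<t\le4,\quad0\le j\le3.
\]
Choose $\vartheta\in C_c^\infty(\frac12,2)$ with $\sum_{k\in\mathbb Z}\vartheta(2^{-k}t)=1$ for $t>0$. For $0\le k\le\lceil\log_2n\rceil$, put $t_k=2^k/n$ and $f_k(t)=g(t)\vartheta(t/t_k)$. Then $\sum_kf_k=g$ on $[1/n,1]$, and
\begin{equation}\label{eq:fk}
\|f_k^{(j)}(t)\|_2\lesssim\varepsilon(1+k)t_k^{\alpha-j},\qquad0\le j\le3.
\end{equation}
The support of $f_k$ has length at most $2t_k$. Applying \eqref{eq:interp} to $f_k$ with $d=t_k$ and summing gives
\begin{equation}\label{eq:mean}
\big(\E|\Sigma_0^{-1/2}[g]|^2\big)^{1/2}\lesssim\varepsilon\sum_k(1+k)t_k^{-H}\lesssim\varepsilon n^H.
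\end{equation}

\smallskip
\emph{Step 4: the covariances.} We split $J$ at frequency $n$ with the analytic multiplier $p(z)=(z/(z+n))^3$. For $\Re z\ge1$,
\[
|1-p|\le3\min(1,n/|z|),\qquad n^{\beta+1/2}|p\,\LT K_0|\lesssim\min(1,n/|z|)^{\beta+1/2}.
\]
The second bound uses $|p|\le\min(1,|z|/n)^3$ and $|\LT K_0|\lesssim|z|^{-\beta-1/2}$. By the Paley--Wiener theorem there are functions $j_1,j_2$, square integrable on bounded intervals, with
\[
\LT j_1=J(1-p),\qquad\LT j_2=Jp\,\LT K_0.
\]
They satisfy $K_\varepsilon-K_0=K_0*j_1+j_2$. So the operator $\mathsf D=\Sigma_0^{-1/2}(\mathsf K_\varepsilon-\mathsf K_0)$ is given by
\[
\mathsf D\zeta=\mathsf T(j_1*\zeta)+\Sigma_0^{-1/2}[j_2*\zeta].
\]
The maps $\zeta\mapsto j_1*\zeta$ and $\zeta\mapsto[j_2*\zeta]$ on $L^2(0,1)$ have Hilbert--Schmidt norms at most $\|j_1\|_{L^2(0,1)}$ and $\sqrt n\|j_2\|_{L^2(0,1)}$. Put $\kappa=\min(2,2\beta+1)>1$. By \eqref{eq:Sigma}, \eqref{eq:J} and Plancherel's theorem on the line $\Re z=1$,
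\begin{align*}
\|\mathsf D\|_\HS^2&\lesssim\|j_1\|^2_{L^2(0,1)}+n^{2\beta+1}\|j_2\|^2_{L^2(0,1)}\\
&\lesssim\varepsilon^2\int_1^\infty y^{-2\nu}\ell(y)^2\min(1,n/y)^\kappa\,dy
\lesssim\varepsilon^2(n^{1-2\nu}+\log^3n).
\end{align*}
For the last inequality, substitute $y=nu$ if $\nu<1/2$, and use $y^{-2\nu}\le y^{-1}$ otherwise. The matrix
\[
R=\Sigma_0^{-1/2}\Sigma_\varepsilon\Sigma_0^{-1/2}-I=\mathsf T\mathsf D^*+\mathsf D\mathsf T^*+\mathsf D\mathsf D^*
\]
satisfies $\|R\|_\HS\le3\|\mathsf D\|_\HS\le1/2$ when the right-hand side of \eqref{eq:KL} is small enough.

\smallskip
\emph{Step 5: proof of (i).} Revealing $W'$, whose law does not depend on $\varepsilon$, can only increase the divergence. Since $u-\log(1+u)\le u^2$ for $|u|\le1/2$, the Gaussian formula gives
\begin{align*}
2\,\mathrm{KL}(\PP_{\theta_\varepsilon},\PP_{\theta_0})&\le\operatorname{tr}R-\log\det(I+R)+\E|\Sigma_0^{-1/2}[g]|^2\\
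&\le\|R\|_\HS^2+\E|\Sigma_0^{-1/2}[g]|^2.
\end{align*}
Together with \eqref{eq:mean} and Step 4, this proves \eqref{eq:KL}.

Take $\varepsilon=c_0(n^{2H}+n^{1-2\nu})^{-1/2}$, with $c_0$ so small that the divergence is at most $2/9$. By Pinsker's inequality the total variation distance is at most $1/3$. Therefore, under one of the two laws, any estimator of a coordinate errs by at least half the difference of its two values with probability at least $1/3$. These differences have the following orders.
\begin{itemize}
\item In (a) they are $\rho_n$ for $\alpha$ and $\rho_n\log n$ for $A$. This covers unknown $H$.
\item In (b), $H$ is fixed and they are $n^{-\max(H,1/2)}$ and $n^{-\max(H,1/2)}\log n$. This covers $\alpha$ for every known $H$, and $A$ for known $H\ge1/2$.
\item In (c), $H$ is fixed and the difference for $A$ has order $\rho_n$. This covers $A$ for known $H<1/2$.
\end{itemize}
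Since $\varepsilon\log n\to0$, we have $\theta_\varepsilon\to\theta_0$, and the rates at $\theta_\varepsilon$ and $\theta_0$ are asymptotically equivalent. This proves (i).

\smallskip
\emph{Step 6: proof of (ii).} Use row (a), and now take $g=m_\varepsilon-m_0$. Its transform $(q_\varepsilon-q_0)/z$ obeys the bound \eqref{eq:LM}, by \eqref{eq:q}. Define $f_k$ as in Step 3, and put $f=\sum_kf_k$ and $\eta=D^\alpha f-Af$. Then $\eta$ vanishes near $0$. The solution for $(\alpha,A,\eta)$ is $m_0+f$, which equals $m_\varepsilon$ on $[1/n,1]$.

By \eqref{eq:fk}, $f_k(t)=\varepsilon(1+k)t_k^\alpha\chi_k(t/t_k)$, where the $\chi_k$ are supported in $[\frac12,2]$ and uniformly bounded in $C^2$. Hence
\[
\eta(t)=\varepsilon\sum_k(1+k)\big(I^{1-\alpha}\chi_k'-At_k^\alpha\chi_k\big)(t/t_k).
\]
The functions in parentheses and their first derivatives are uniformly bounded on $[0,\infty)$. So the $H$-H\"older constant of $\eta$ is $\lesssim\varepsilon\sum_k(1+k)t_k^{-H}\lesssim\varepsilon n^H=c$. It is at most $L$ for small $c$.
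\end{proof}

We turn to the latent input. In \cite{ILPCV} it is reconstructed as $D^{\hat\alpha}[V_t-E_{\hat\alpha}(\hat At^{\hat\alpha})]$. At the true parameters this equals $D^\alpha U=\eta+AU$, so the bound in \cite[Theorem 2.4]{ILPCV} cannot hold unless the term $AU$ is removed. We work directly with the model equation. Let $f^h$ be the piecewise linear interpolant of $f$ on the grid of mesh $h$, and put
\[
\hat\eta(t)=D^{\hat\alpha}V^h(t)-\hat AV_t
\]
at grid points $t$. The first term is the usual L1 formula. The discretization part of the next proof follows the approach of del Teso and P\l ociniczak \cite{dTP}.

\begin{thm}\label{thm:noise}
Let $T\ge1$ and $0<h\le1/4$. Suppose that $\eta$ is H\"older continuous on $[0,T]$ of any order $H\in(0,1)$, with constant $C_T^\eta$, and put $\Lambda_T=1+C_T^\eta+\sup_{[0,T]}|\eta|$. There are $\delta,C>0$, depending only on $(\alpha,A,H)$, such that for all real $\hat\alpha,\hat A$ with $|\hat\alpha-\alpha|\le\delta$ and all grid points $t\in[1,T]$,
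\[
|\hat\eta(t)-\eta(t)|\le C\Lambda_T\big(|\hat\alpha-\alpha|+|\hat A-A|+h^H\big).
\]
\end{thm}

\begin{proof}
On the negative half-line set $r=\eta=U=0$ and $m=V=1$. We use the Marchaud form
\begin{equation}\label{eq:March}
D^af(t)=\frac a{\Gamma(1-a)}\int_0^\infty\frac{f(t)-f(t-u)}{u^{1+a}}\,du.
\end{equation}
For $f=V^h$ this follows by integration by parts. If $f-f(0)=I^a\varphi$ with $\varphi$ continuous, the right-hand side, as an improper integral, equals $\varphi(t)$ for $t>0$ \cite[Sections 6.1 and 13.1]{SKM}. For $f=V$ and $a=\alpha$ it therefore equals $AV_t+\eta(t)$.

Fix $\gamma$ with $\alpha<\gamma<\min(1,\alpha+H)$. Splitting at $v=2u$ and using \eqref{eq:r} gives
\begin{equation}\label{eq:rdiff}
\int_0^\infty|r(v)-r(v-u)|\,v^{\gamma-\alpha}dv\lesssim u^\gamma,\qquad u>0.
\end{equation}
For $s\le T$ we have $|\eta(s-v)-\eta(s)|\le2\Lambda_T\min(1,v^H)\le2\Lambda_Tv^{\gamma-\alpha}$. The kernel $r(\cdot)-r(\cdot-u)$ has integral zero, so \eqref{eq:rdiff} yields $|U_s-U_{s-u}|\lesssim\Lambda_Tu^\gamma$. Also $|V|\lesssim\Lambda_T$, and $m'$ is bounded on $[1/2,\infty)$. Hence
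\begin{equation}\label{eq:Vinc}
|V_t-V_{t-u}|\lesssim\Lambda_T\min(1,u^\gamma),\qquad u>0.
\end{equation}

For a grid point $s\le T$ and $0\le u\le h$,
\[
(U-U^h)(s-u)=\int_0^\infty w(v)\big(\eta(s-v)-\eta(s)\big)\,dv,
\]
where $w(v)=r(v-u)-r(v)-\frac uh(r(v-h)-r(v))$. For $v\le2h$ we use $v^H\lesssim h^{\alpha+H-\gamma}v^{\gamma-\alpha}$ and \eqref{eq:rdiff}. For $v>2h$ we use $|w(v)|\lesssim uhv^{\alpha-3}$, which follows from \eqref{eq:r}. Both parts are $\lesssim\Lambda_Th^{\alpha+H}(u/h)^\gamma$. Consequently,
\[
|(U-U^h)(t-u)|\lesssim\Lambda_Th^{\alpha+H}\min(1,u/h)^\gamma,\qquad u>0.
\]
Since $m''$ is bounded on $[1/4,\infty)$, we have $|(m-m^h)(t-u)|\lesssim hu$ for $u\le1/2$. Moreover, $\int_0^t|m-m^h|\le h\int_0^\infty|m'|\lesssim h$. Inserting these three bounds into \eqref{eq:March} gives
\[
|D^\alpha V^h(t)-AV_t-\eta(t)|\lesssim\Lambda_Th^H.
\]
The same bounds show that \eqref{eq:Vinc} also holds for $V^h$. Differentiating \eqref{eq:March} in $a$ then gives $|\partial_aD^aV^h(t)|\lesssim\Lambda_T$ for $a$ in a compact subset of $(0,\gamma)$. Replacing $(\alpha,A)$ by $(\hat\alpha,\hat A)$ thus costs $\lesssim\Lambda_T(|\hat\alpha-\alpha|+|\hat A-A|)$.
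\end{proof}

\begin{remark}
If $G$ is an fBm and $\Theta>0$, Theorem \ref{thm:noise} applies with every H\"older exponent below the Hurst index. Stationarity of $\eta^\circ$, Fernique's theorem and a union bound over unit intervals give $\Lambda_T=O_P(\sqrt{\log T})$ as $T\to\infty$. The error bound then grows only like $\sqrt{\log T}$ with the horizon.
\end{remark}

\section{Numerical illustrations}\label{sec:num}

The numbers in this section are evaluated from the formulas above; no simulations are involved. Table \ref{tab} lists the exponent $s$ in the error $n^{-s}$ for $\alpha$ when $G$ is an fBm. Its first four rows are the pairs simulated in \cite{ILPCV}, and its last row lies below the transition $\alpha+H=1/2$.

\begin{table}[ht]
\caption{Exponents of convergence for $\alpha$.}\label{tab}
\begin{tabular}{cc|cccc}
$\alpha$&$H$&\cite[Thm.~2.3]{ILPCV}&Two-point&Minimax, $H$ unknown&Minimax, $H$ known\\\hline
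0.5&0.5&not covered&0.5&0.5&0.5\\
0.5&0.6&0.5&0.6&0.6&0.6\\
0.7&0.7&not covered&0.7&0.7&0.7\\
0.7&0.8&0.7&0.8&0.8&0.8\\
0.1&0.8&0.1&0.8&0.8&0.8\\
0.7&0.3&not covered&0.3&0.3&0.5\\
0.1&0.2&0.1&0.2&0.4&0.5
\end{tabular}
\end{table}

To see the size of the gain, take $A=-0.1$, $\sigma=1$ and $t=10^{-7}$, the coefficients and the initial mesh used in \cite{ILPCV}. For $(\alpha,H)=(0.1,0.8)$, the leading bias in Remark \ref{rem:bias} is about $-2.1\cdot10^{-3}$. Minkowski's inequality gives $\|Z\|_2\le\sigma/(|A|\log2)$, so the asymptotic standard deviation $t^H\|Z\|_2$ of $\hat\alpha_t$ is below $3.7\cdot10^{-5}$. When $H-\alpha$ is small, the gain appears only on much finer grids. For $(\alpha,H)=(0.5,0.6)$ the bias is about $-1.7\cdot10^{-5}$, which is still below the noise scale $\sigma t^H/|A|\approx6.3\cdot10^{-4}$.

\section{Conclusions}\label{sec:concl}

The condition $H>\alpha$ is needed neither for estimating $(\alpha,A)$ nor for reconstructing the input. Under a H\"older bound alone, the optimal errors are $t^H$ and $t^H|\log t|$, and two observations attain them. For input driven by an fBm, the minimax rates are given by \eqref{eq:rates}. When $H$ is unknown, they are determined by the initial transient if $\alpha+H>1/2$, and by the fluctuations along the whole path if $\alpha+H<1/2$.

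Our optimality results concern rates, and we have not determined the best constants. We also leave open the minimax rates for particular non-Gaussian drivers, for a growing observation window, and for data with measurement error.

\end{document}
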